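# When Balanced Sampling Unbalances: A Sharp Dimension Threshold for K-Means Pseudo-Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to rebalance unlabeled data is to run $K$-means and draw equally many samples from every cluster. With many clusters, the usual justification is Zador's theorem, which predicts that an imbalance ratio $\rho$ shrinks to $\rho^{d/(d+2)}$ in dimension $d$. We show that this prediction can have the wrong sign, even with infinite data, well-separated Gaussian classes and globally optimal clustering. Let $\ell_i=\log(K\pi_i)$, where $\pi_i$ is the frequency of class $i$. For $d\gtrsim\log^2K$, the exponent for classes $i$ and $j$ is, to first order,
$$1-\frac2d+\frac1{2\ell_i\ell_j}.$$
Resampling therefore reduces a large imbalance below the threshold $d=4\ell_i\ell_j$ and **increases** it above. When the update of class frequencies is repeated, a tail class on the wrong side of the threshold ends with only $O(1)$ of the $K$ clusters. The proof rests on an expansion of the gain from adding one center to an optimal Gaussian quantizer, which we obtain without identifying that quantizer.

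## 1 Introduction

Class-balanced sampling needs labels, so self-supervised methods substitute cluster indices. ImGCL (Zeng et al. 2023) clusters node embeddings during training and applies progressively balanced sampling (PBS; Kang et al. 2020) to the resulting pseudo-labels. Its analysis treats two Gaussian classes on the line with two clusters, and its algorithm sets the number of clusters to the number of classes.

Without labels that number is rarely known, and one often takes many more clusters than classes (Caron et al. 2018; Vo et al. 2024). A head class is then split among many clusters, each of which receives a full share of the sample. This raises a question:

*Does balancing the pseudo-labels at least move the true classes toward balance?*

Existing theory suggests that it does. For fixed $d$ and $K\to\infty$, the optimal centers for a density $p$ have density proportional to $p^{d/(d+2)}$ (Zador 1982). Vo et al. (2024) observe that this flattening is weak in high dimension, and build a data curation method on repeating it. However, Zador's limit describes the regime where $K^{1/d}$ is large. For learned embeddings, $K^{1/d}$ is close to one.

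We answer the question for separated Gaussian classes when $d$ is at least a constant multiple of $\log^2K$. Our contributions are the following.

- *A sharp threshold.* Resampling changes from helpful to harmful at $d=4\log(K\pi_i)\log(K\pi_j)$. If $d\ge(\log K)^{2+\kappa}$ for some $\kappa>0$, every fixed imbalance is amplified (Theorem 2).
- *The value of one more cluster.* We expand the difference between the optimal Gaussian distortions with $k-1$ and $k$ centers (Theorem 1). The threshold is a competition between two terms of this expansion.
- *Collapse under repetition.* Iterating the update either rescues a tail class or reduces its share to $O(1/K)$, and we locate the boundary between the two outcomes (Corollary 3).

## 2 Background

Logarithms are natural. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. Proofs are in Appendix A, and Appendix B discusses related work.

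**Imbalanced Gaussian Classes.** The embeddings have law $P=\sum_{i=1}^n\pi_i\,\mathcal N(\mu_i,I_d)$, with $n\ge2$ classes of positive frequencies $\pi_i$. Pseudo-labels are the Voronoi cells $V_1,\dots,V_K$ of $K\ge n$ centers that minimize the mean squared distance to the nearest center under $P$.

**Progressively Balanced Sampling.** With parameter $\alpha\in[0,1]$, PBS picks the cell $V_j$ with probability $\alpha P(V_j)+(1-\alpha)/K$ and then draws from $P(\cdot\mid V_j)$. The schedule ends at $\alpha=0$, where all pseudo-labels are equally likely.

**Gaussian Quantization.** For $X\sim\mathcal N(0,I_d)$, let
$$g(k)=\max_{c_1,\dots,c_k}\mathbb E\max_j\Big(\langle c_j,X\rangle-\tfrac12|c_j|^2\Big),\qquad \Delta(k)=g(k)-g(k-1).$$
The optimal $k$-means distortion of one class is $d-2g(k)$. We call a list of centers a *codebook*. Optimal codebooks exist, their cells have positive mass, each center is the mean of its cell, and $g$ is strictly increasing (Graf and Luschgy 2000, Section 4).

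## 3 What Balanced Sampling Does to the True Classes

### 3.1 From Clusters to Class Frequencies

An *optimal allocation* is a vector of positive integers $(K_1,\dots,K_n)$ with sum $K$ that maximizes $\sum_i\pi_ig(K_i)$.

**Fact 1.** *Fix $d$, $K$, $\alpha$ and the $\pi_i$, and let $\min_{i\ne j}|\mu_i-\mu_j|\to\infty$. Every limit point of the class frequencies after PBS has the form $\alpha\pi_i+(1-\alpha)K_i/K$, where $(K_i)$ is an optimal allocation.*

**Interpretation.** We work in this limit, in which every cluster is pure. At $\alpha=0$, the ratio $\rho=\pi_i/\pi_j$ becomes $\rho'=K_i/K_j$. For $0<\alpha<1$, the new ratio lies between $\rho$ and $\rho'$. Hence the direction of the change is the same throughout the schedule.

### 3.2 The Value of One More Cluster

Let $a_0=3+2\gamma+\pi^2/6-\log(4\pi)$, where $\gamma$ is Euler's constant, and set
$$\Theta_d(\ell)=1-\frac1{2\ell}-\frac{2\ell}d+\frac{a_0-\log\ell}{4\ell^2}.$$

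**Theorem 1.** *There is an absolute constant $A$ with the following property. Fix $\kappa>0$ and put $\ell=\log k$. As $k\to\infty$, uniformly over $d\ge\kappa\ell^2$,*
$$k\,\Delta(k)=\Theta_d(\ell)+O\Big((\log\ell)^A\big(d^{-1}+\ell^{-3}\big)\Big).$$

**Interpretation.** An optimal allocation nearly equalizes the numbers $\pi_i\Delta(K_i)$. If $k\Delta(k)$ were constant, clusters would be allocated in proportion to class size, and resampling would change nothing. The term $-2\ell/d$ is the first-order form of Zador's law, and it favors small classes. The term $-1/(2\ell)$ comes from the polynomial factor in the Gaussian tail, and it favors large classes. Their slopes cancel at $\ell=\sqrt d/2$.

### 3.3 The Dimension Threshold

**Theorem 2.** *Fix $\kappa>0$. Consider any sequence of instances with $d\ge\kappa\log^2K$ and $K\min_i\pi_i\to\infty$. The number of classes may vary. Put $\ell_i=\log(K\pi_i)$. For every optimal allocation and every pair of classes with $\rho=\pi_i/\pi_j\ge1+\kappa$, the ratio $\rho'=K_i/K_j$ satisfies*
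$$\log\frac{\rho'}\rho=\left(\frac{1+o(1)}{2\ell_i\ell_j}-\frac{2+o(1)}d\right)\log\rho+O\!\left(\frac{(\log\ell_i)^A}d\right).\tag{1}$$
*In particular, the following hold far enough along the sequence.*

1. *Suppose $\log\rho/(\log\log K)^A\to\infty$. Then $\rho'<\rho$ if $d\le(4-\kappa)\ell_i\ell_j$, and $\rho'>\rho$ if $d\ge(4+\kappa)\ell_i\ell_j$.*
2. *Suppose $d\ge(\log K)^{2+\kappa}$. Then $\rho'>\rho$ for every pair with $\rho\ge1+\kappa$.*

**Interpretation.** The amplification involves no clustering error and no poor local optimum. It comes from the $K$-means objective itself. Part 2 covers every $K$ that grows polynomially with $d$. When $\ell_i\sim\ell_j$, the threshold in part 1 lies at $\exp((1+o(1))\sqrt d/2)$ clusters per class.

This is consistent with the choice $K=n$ in ImGCL, for which Fact 1 gives exact balance at $\alpha=0$. It shows that adding clusters is not a safe substitute for knowing $n$.

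## 4 Case Study: Repeated Rebalancing of Two Classes

A single round changes $\rho$ only slightly, which is the reason for repeating it. Take two classes and iterate
$$\pi^{(t+1)}=(K_1,K_2)/K,\qquad (K_1,K_2)\text{ any optimal allocation for }\pi^{(t)}.\tag{2}$$
As in the analysis of Zeng et al., the class frequencies pass to the next round while the classes remain Gaussian. In the limit of Fact 1, this is exact if the within-class noise is redrawn between rounds.

**Corollary 3.** *Fix $\kappa>0$ and $\theta,x\in(0,1)$. There is a constant $C$ such that the following hold for all large $K$.*

1. *If $d\ge(\log K)^{2+\kappa}$ and $\pi^{(0)}_1/\pi^{(0)}_2\ge1+\kappa$, then $\pi_2^{(t)}\le C/K$ for all large $t$.*
2. *Let $d=(4\theta+o(1))\log^2K$ and $K\pi_2^{(0)}=K^{x+o(1)}$. If $x<\theta$, then $\pi_2^{(t)}\le C/K$ for all large $t$. If $x>\theta$, then $|\log(\pi_1^{(t)}/\pi_2^{(t)})|\le C(\log\log K)^A$ for all large $t$.*

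**Interpretation.** In part 1, a $51{:}49$ split ends with an imbalance of order $K$, the largest order that $K$ pure clusters permit. In part 2, the critical size of the tail class is $K\pi_2=\exp((1+o(1))\,d/(4\log K))$. Larger tail classes are rescued, and smaller ones collapse.

## 5 Conclusion

For separated Gaussian classes, sampling evenly from many $K$-means clusters increases imbalance once the dimension passes a threshold of order $\log^2K$. The results are asymptotic and concern unconstrained, globally optimal $K$-means. They do not cover $d=o(\log^2K)$, or bounded $\rho$ when $d$ is of order $\log^2K$. We also leave open the iteration with frozen embeddings, where resampling changes the shape of each class as well as its frequency.

## Appendix A: Mathematical Proofs

Sections A.1–A.6 prove Theorem 1. We bound $\Delta(k+1)$ from below by inserting a random center into an optimal codebook, and $\Delta(k)$ from above by deleting a center. Both operations are compared with a Poisson model. Section A.7 proves the remaining statements.

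### A.1 An Inequality for Rare Half-Spaces

**Lemma 1.** *Let $\xi_j=\langle u_j,X\rangle$ for finitely many unit vectors $u_j$ and a standard Gaussian vector $X$. Let $b_j\ge B$, where $B$ exceeds an absolute constant. Put*
$$N=\#\{j:\xi_j>b_j\},\qquad\Lambda=\mathbb EN,\qquad F=\mathbb P(N=0),\qquad\delta=e^{-B^2/10}.$$

*(a) If $F\ge\delta$, then $\mathbb P(N=1)\le(1+\delta)\Lambda F$.*

*(b) In all cases, $F\ge e^{-\Lambda}-2\delta$.*

*Proof.* (a) By continuity, we may raise the $b_j$ slightly to make them distinct. Define
$$w_j(x)=\frac{\phi(x)}F\,\mathbb P(\xi_i\le b_i\ \forall i\ne j\mid\xi_j=x),\qquad a_j=w_j(b_j),\qquad q_j=\int_{b_j}^\infty w_j.$$
Then $\sum q_j=\mathbb P(N=1)/F$. On $(-\infty,b_j]$, the function $w_j$ is the density of $\xi_j$ given $N=0$. Marginals of log-concave functions are log-concave (Prékopa's theorem), so $w_j/\phi$ is log-concave. In particular, $a_j=0$ implies $q_j=0$.

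Let $m=\mathbb E[X\mid N=0]$ and $m_j=\langle m,u_j\rangle$. The divergence theorem on the polyhedron $\{N=0\}$ gives $m=-\sum a_ju_j$. Jensen's inequality gives $e^{|m|^2}\le\mathbb E[e^{\langle m,X\rangle}\mid N=0]\le e^{|m|^2/2}/F$. Thus
$$\sum_j a_jm_j=-|m|^2\le0,\qquad |m|^2\le2\log(1/F).\tag{3}$$

For $a_j>0$, define $s_j$ by $\phi(s_j)/\Phi(s_j)=a_j$, and let $\tilde w_j(x)=\phi(x-b_j+s_j)/\Phi(s_j)$. Both $w_j$ and $\tilde w_j$ have unit mass to the left of $b_j$. The ratio $w_j/\tilde w_j$ is log-concave, equals one at $b_j$, and is at least one somewhere to the left of $b_j$. It is therefore at most one to the right. On the left, the set where it is at least one is an interval ending at $b_j$. Comparing right tails and left means gives
$$q_j\le\tilde q_j:=\bar\Phi(s_j)/\Phi(s_j),\qquad m_j\ge b_j-s_j-a_j.$$

By (3), $s_j+a_j\ge B(1-1/\sqrt5)$. Since $s+\phi(s)/\Phi(s)$ is increasing, $s_j\ge B/2$. Convexity of $\bar\Phi$ on $[0,\infty)$ now yields
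$$\bar\Phi(b_j)/\Phi(s_j)\ge\tilde q_j-a_j(b_j-s_j)\ge\tilde q_j-a_j^2-a_jm_j.$$
Both $\bar\Phi(s_j)$ and $a_j^2/\tilde q_j\le2(s_j+1)\phi(s_j)$ are $o(\delta)$ as $B\to\infty$. Summing over $j$ and using (3) proves (a).

(b) If $F\ge\delta$, then (a) gives an index with $q_j\le(1+\delta)\bar\Phi(b_j)$. Removing it multiplies $F$ by $1+q_j$. By induction, $F\ge e^{-(1+\delta)\Lambda}$. If $F<\delta$, raise the thresholds until $F=\delta$. This decreases $\Lambda$, so $e^{-(1+\delta)\Lambda}\le\delta$ for the original $\Lambda$. In both cases (b) follows from $e^{-\Lambda}-e^{-(1+\delta)\Lambda}\le\delta$. ∎

### A.2 Conditioning So That the Norm Is Almost Fixed

Through Section A.6, $k$ is large, $d\ge\kappa\ell^2$, and constants may depend on $\kappa$. Set
$$h=(\log\ell)^2,\qquad\epsilon=h^2/\ell,\qquad\eta=d^{-1}+\ell^{-3},\qquad I=[\ell-h,\ell+h].$$
The notation $\tilde O$ hides an absolute power of $h$. A quantity is *negligible* if it is $O(\ell^{-p})$ for every $p$. For example, $e^{-\Omega(h)}$ is negligible.

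We write $X=W+Z$ as follows. Let $W$ be rotation invariant, with
$$\mathbb Ee^{-u|W|^2}=(1+2u)^{-d/2}(1+2\epsilon u)^{(d-1)/2}.$$
This is the Laplace transform of $\chi_1^2$ plus an independent compound Poisson variable with jump measure $\frac{d-1}{2x}(e^{-x/2}-e^{-x/(2\epsilon)})\,dx$. Given $W$, let $Z$ be a centered Gaussian vector on $W^\perp$ with variance $\epsilon$ in each direction. Then $W+Z$ is rotation invariant and its squared norm is $\chi_d^2$, so it is standard Gaussian.

Put $S=|X|^2/d$, $\bar S=\mathbb E[S\mid W]$ and $D=S-\bar S$. The variable $D$ is independent of $W$ and has the law of $\epsilon(\chi^2_{d-1}-d+1)/d$. Hence, for fixed $C$,
$$\mathbb ED=0,\qquad\mathbb E\big[\ell^2D^2e^{C\ell|D|}\big]=\tilde O(1/d).\tag{4}$$
Chernoff bounds for $S$ pass to $\bar S$ by Jensen's inequality. So the event $\mathcal E=\{|\bar S-1|\le\sqrt{h/d}\}$ fails with negligible probability. For a random function $\varphi_t$, write
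$$\mathcal I[\varphi]=\mathbb E\Big[\mathbf 1_{\mathcal E}\int_I\varphi_t\,dt\Big].$$

For a codebook $c_1,\dots,c_k$ with radii $r_j=|c_j|$, define
$$Y_j=\langle c_j,X\rangle-r_j^2/2,\qquad M=\max_jY_j,\qquad N_t=\#\{j:Y_j>t\},$$
$$\Lambda_t=\mathbb E[N_t\mid W],\qquad F_t=\mathbb P(N_t=0\mid W).$$
Since $\mathbb Ee^{Y_j}=1$, we have $\mathbb EN_t\le e^{\ell-t}$.

Given $W$, write $Y_j=\mathbb E[Y_j\mid W]+\sigma_j\zeta_j$, where $\zeta_j$ is standard normal and $\sigma_j^2=\epsilon(r_j^2-\langle c_j,W\rangle^2/|W|^2)$. Then $Y_j>t$ means $\zeta_j>b_j(t)$, where $b_j(t)=(t-\mathbb E[Y_j\mid W])/\sigma_j$. A center at the origin never reaches a level in $I$, and we ignore it in statements about $\sigma_j,\zeta_j,b_j$.

**Lemma 2.** *For any codebook, outside an event of negligible probability, $\sigma_j^2\ge\epsilon r_j^2/2$ and $b_j(\ell-h)\ge h/10$ for all $j$.*

*Proof.* By the standard bound on spherical caps, the first condition fails for some $j$ with probability at most $2ke^{-d/4}$. Fix $j$, and put $u=c_j/r_j$ and $s=\sqrt{2(\ell-h)}$. Failure of the second condition implies
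$$\langle u,W\rangle>\frac{\ell-h}{r_j}+\frac{r_j}2-\frac{h\sqrt\epsilon}{10}\ge s-\frac{h\sqrt\epsilon}{10}.$$
Also $e^{s^2/2}=\mathbb Ee^{s\langle u,X\rangle}\ge e^{\epsilon s^2/4}\,\mathbb E[e^{s\langle u,W\rangle};\,\sigma_j^2\ge\epsilon r_j^2/2]$. So the first condition holds and the second fails with probability at most
$$\exp\big(-s^2/2+sh\sqrt\epsilon/10-\epsilon s^2/4\big)\le k^{-1}e^{-h^2/3}.$$
Sum over $j$. ∎

Outside this event, Lemma 1 applies given $W$ at every level $t\ge\ell-h$, with $\delta=e^{-h^2/1000}$.

### A.3 The Poisson Model

Let $U/\sqrt d$ be a coordinate of a uniform unit vector, so that $\mathbb P(U>x)\le e^{-x^2/2}$ for $x\ge0$. Put $\Psi(z)=-\log\mathbb P(U>\sqrt{2z})$. On $\{U>0\}$, the density of $U^2/2$ is $(4\pi z)^{-1/2}(1-2z/d)_+^{(d-3)/2}$ times a constant $1+O(1/d)$. Hence
$$\frac1{\Psi'(z)}=\int_0^\infty\Big(1+\frac xz\Big)^{-1/2}\Big(1-\frac{2x}{d-2z}\Big)_+^{(d-3)/2}dx.$$
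For $z\in[\ell/4,4\ell]$, the last factor is $e^{-x}\big(1-2zx/d+O((1+x^4)/d)\big)$. On this range we obtain
$$\frac1{\Psi'(z)}=1-\frac1{2z}-\frac{2z}d+\frac3{4z^2}+O(\eta),\qquad\Psi(z)=z+\tfrac12\log(4\pi z)+O(\ell^2\eta).\tag{5}$$
Here $\ell^2\eta=O(1)$. Also $\Psi''=\Psi'\cdot\big(\Psi'-\frac1{2z}-\frac{d-3}{d-2z}\big)=O(1/\ell)$.

Given $S=s$, a center of radius $r$ has score above $t>0$ with probability $f(t,r,s)/k$, where
$$f(t,r,s)=ke^{-\Psi(z(t,r)/s)},\qquad z(t,r)=\tfrac12\Big(\frac tr+\frac r2\Big)^2=t+\tfrac12\Big(\frac tr-\frac r2\Big)^2.$$

Let $Q\ge0$ be independent of $W$, with $\mathbb P(Q\le x)=\exp(-k\,\mathbb P(U>x))$ for $x\ge0$. Put $T=Q^2/2$. We can realize $Q$ so that $\Psi(T)=\ell+G$ whenever $\ell+G>\log2$, where $G$ is a standard Gumbel variable. Recall that $G$ has mean $\gamma$ and variance $\pi^2/6$. On $\{|G|\le2h\}$, whose complement is negligible, (5) gives $T=\ell+G+O(\log\ell)$ and also
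$$T=\ell+G-\tfrac12\log(4\pi\ell)+\tilde O(\ell^2\eta).\tag{6}$$
Set $r_*=\mathbb E\sqrt{\bar S}\cdot\mathbb EQ$. Since $\mathbb E\sqrt{\bar S}=1-O(1/d)$, we have $r_*^2/2=\ell+O(\log\ell)$.

Fix a *reference radius* $r$ with $|r-r_*|\le1/h$, and define
$$M^*=r\sqrt{\bar S}\,Q-r^2/2,\qquad\lambda_t=f(t,r,\bar S),\qquad\nu_t=\partial_r\log f(t,r,\bar S).$$
Then $\mathbb EM^*=rr_*-r^2/2$, and $\mathbb P(M^*\le t\mid\bar S)=e^{-\lambda_t}$ for $t>0$. For $t\in I$ we have $t/r-r/2=o(1)$, so on $\mathcal E$,
$$\lambda_t=\exp\big(\ell-t+O(\sqrt h)\big),\qquad\nu_t=o(1).\tag{7}$$
Thus $\mathcal E\cap\{M^*\in I\}$ has negligible complement and is contained in $\{|G|\le2h\}$. The second moments of $M^*$ and $\sqrt{\bar S}\,Q$ are polynomial in $\ell$. By Cauchy–Schwarz, negligible events contribute negligibly to their means.

**Lemma 3.** *(a) $g(k)\ge r_*^2/2-\tilde O(\eta)$.*

*(b) $\mathcal I[\nu\lambda e^{-\lambda}]=r_*-r+O(\eta)$ and $\mathcal I[\lambda e^{-\lambda}]=1+o(1)$.*

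*(c) If $r=r_*$, then $\mathcal I[\lambda e^{-\lambda}]=\Theta_d(\ell)+\tilde O(\eta)$.*

*Proof.* (a) Take $k$ independent uniform centers of radius $r_*$. Their expected maximal score is $r_*\,\mathbb E\sqrt S\,\mathbb E\max_jU_j-r_*^2/2$, where the $U_j$ are independent copies of $U$. Since $(1-p)^k\le e^{-kp}$, we have $\mathbb E\max_jU_j\ge\mathbb EQ-2^{1-k}$. Moreover,
$$\sqrt{\bar S}-\mathbb E[\sqrt S\mid\bar S]=\frac{\mathbb E[(\sqrt S-\sqrt{\bar S})^2\mid\bar S]}{2\sqrt{\bar S}}\le\frac{\mathbb ED^2}{2\bar S^{3/2}}.$$
Using this on $\mathcal E$, together with (4), gives $\mathbb E\sqrt S\ge\mathbb E\sqrt{\bar S}-\tilde O(\eta/\ell^2)$. This proves (a).

(b) Given $\bar S$, the density of $M^*$ on $I$ is $-e^{-\lambda}\partial_t\lambda$. With $x=t/r+r/2$, we have $\partial_r\lambda=(r-x)\partial_t\lambda$, and $x=\sqrt{\bar S}\,Q$ at $t=M^*$. Therefore
$$\mathcal I[\nu\lambda e^{-\lambda}]=\mathbb E\big[\sqrt{\bar S}\,Q-r;\ \mathcal E,\,M^*\in I\big],\qquad
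\mathcal I[\lambda e^{-\lambda}]=\mathbb E\Big[\frac{r\sqrt{\bar S}}{Q\,\Psi'(T)};\ \mathcal E,\,M^*\in I\Big].$$
Both claims follow.

(c) Condition $G$ on $|G|\le2h$, let $(G',T')$ be an independent copy of $(G,T)$, and put $V=\frac12\log(T'/T)$. By the last display and the definition of $r_*$,
$$\mathcal I[\lambda e^{-\lambda}]=\mathbb E[e^V/\Psi'(T)]+O(\eta).$$
The variable $V$ is symmetric, and $V=(G'-G)/(2\ell)+\tilde O(\ell\eta)$ by (6). Hence $\mathbb Ee^V=\mathbb E\cosh V=1+\pi^2/(24\ell^2)+\tilde O(\eta)$. By (5) and (6),
$$\frac1{\Psi'(T)}=1-\frac1{2\ell}-\frac{2\ell}d+\frac{3+2G-\log(4\pi\ell)}{4\ell^2}+\tilde O(\eta).$$
The covariance of $e^V$ and $1/\Psi'(T)$ is $\tilde O(\eta)$. Multiplying their means proves (c). ∎

### A.4 Optimal Codebooks Follow the Poisson Model

We measure the deviation of the radii from $r$ by
$$y=\frac1k\sum_j(r_j-r)\mathbf 1_{|r_j-r|\le1},\qquad v=\frac1k\sum_j\min\{(r_j-r)^2,1\}.$$

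**Lemma 4.** *On $\mathcal E$, for $t\in I$, there is $\beta_t=O(\ell)$ depending only on $(t,\bar S)$ such that*
$$|f(t,r,S)/\lambda_t-1-\beta_tD|\le C\ell^2D^2e^{C\ell|D|}.\tag{8}$$
*Moreover, every codebook satisfies, up to additive errors $\tilde O(\eta)(1+\lambda_t)$,*
$$\lambda_t(1+\nu_ty-v)\le\mathbb E[\Lambda_t\mid\bar S]\le\lambda_t(1+\nu_ty-v/4).\tag{9}$$

*Proof.* Let $r'$ be any radius with $z(t,r')\le3\ell/2$, such as $r'=r$. By (5), the first two derivatives of $s\mapsto\log f(t,r',s)$ are $O(\ell)$ for $|s-\bar S|\le1/4$. For $|D|\le1/4$, Taylor's formula gives (8) for the ratio $f(t,r',S)/f(t,r',\bar S)$. For $|D|>1/4$, the same bound holds because this ratio lies in $[0,k^2]$. By (4),
$$\mathbb E[f(t,r',S)\mid\bar S]=(1+\tilde O(1/d))\,f(t,r',\bar S).$$
If $z(t,r')>3\ell/2$, both sides are $O(k^{-1/3})$ by monotonicity in $z$. The direction of $X$ is uniform and independent of $(S,\bar S)$. So it suffices to prove (9) with $k^{-1}\sum_jf(t,r_j,\bar S)$ as the middle term.

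For $|u|\le1$, we have $\partial_rz(t,r+u)=O(1)$ and $\partial_r^2z(t,r+u)=1+o(1)$. Thus
$$\log\big(f(t,r+u,\bar S)/\lambda_t\big)=\nu_tu-(\tfrac12+o(1))u^2.$$
Since $\nu_t=o(1)$, the ratio lies between $1+\nu_tu-u^2$ and $1+\nu_tu-u^2/4$. For $|u|>1$, the ratio lies in $[0,3/4]$: it equals $e^{-1/2}+o(1)$ at $u=\pm1$, and $z(t,r+u)$ increases with $|u|$ beyond these points. Averaging over the centers proves (9). ∎

**Lemma 5.** *Take an optimal codebook and $r=r_*$. Let $\omega_t$ be any function of $(t,\bar S)$ with $|\omega_t|\le h$. Then each of*
$$\mathcal I\big[|F-e^{-\Lambda}|\big],\qquad\mathcal I\big[\omega e^{-\lambda}(\Lambda-\lambda)\big],\qquad\mathcal I\big[\omega(e^{-\Lambda}-e^{-\lambda})\big]$$
*is $\tilde O(\eta)$.*

*Proof.* First take any codebook and any reference radius. We have
$$\mathbb EM^*-\mathbb EM=\int_{\mathbb R}\big(\mathbb P(M\le t)-\mathbb P(M^*\le t)\big)\,dt.$$
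The part of the integral below $I$ is at least $-\mathbb E(\ell-h-M^*)_+$, and the part above $I$ is at least $-e^{-h}$. So the integral is at least $\mathcal I[F-e^{-\lambda}]$ minus a negligible term. Write
$$F-e^{-\lambda}=(F-e^{-\Lambda})+H+e^{-\lambda}(\lambda-\Lambda),\qquad H=e^{-\Lambda}-e^{-\lambda}+e^{-\lambda}(\Lambda-\lambda)\ge0.$$
By Lemmas 1(b) and 2, the negative part of $F-e^{-\Lambda}$ contributes negligibly. Apply (9) and Lemma 3(b) to the last term. This gives
$$\mathbb EM+\mathcal I\big[|F-e^{-\Lambda}|\big]+\mathcal I[H]+\frac v5\le rr_*-\frac{r^2}2+(r_*-r)y+\tilde O(\eta).\tag{10}$$

Now take an optimal codebook and $r=r_*$. By (10) and Lemma 3(a), the quantities $\mathcal I[|F-e^{-\Lambda}|]$, $\mathcal I[H]$ and $v$ are $\tilde O(\eta)$.

To bound $y$, multiply all centers by $1+u$, where $u=\pm1/(hr_*)$. The original centers are the means of their cells. Keeping those cells shows that the new codebook has $\mathbb EM\ge(1-u^2)g(k)$. Relative to the reference radius $(1+u)r_*$, its deviation is $y'=(1+u)y+O(v)$, because the truncation changes for at most $4vk$ indices. So (10) gives
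$$(1-u^2)g(k)\le(1-u^2)r_*^2/2\mp y'/h+\tilde O(\eta).$$
Using both signs and Lemma 3(a), we get $y=\tilde O(\eta)$.

Now (9) yields $|\mathbb E[\Lambda\mid\bar S]-\lambda|=\tilde O(\eta)(1+\lambda)$, which proves the second estimate. The third follows from the second and the bound on $\mathcal I[H]$. ∎

**Lemma 6.** *In an optimal codebook, $r_j\le2\sqrt\ell$ and $\sigma_j\le2h$ for all $j$. Moreover,*
$$\sum_j\mathbb E\big[1+|\zeta_j|;\ Y_j\ge\ell-h,\ |\zeta_j|>3h\big]\quad\text{is negligible.}\tag{11}$$

*Proof.* For any codebook with $k-1$ centers, the event $\{M\le\ell+1,\ S\ge0.9\}$ has probability at least $1/2$. On this event, a uniform random center of radius $\sqrt{2(\ell+2)}$ scores above $\ell+2$ with probability at least $k^{-6/5}$, by (5). Hence $\Delta(k)\ge k^{-6/5}/2$.

Let $p_j$ be the cell masses of the optimal $k$-point codebook, with $p_1\ge1/k$ the largest. The Jensen argument in (3) gives $r_j^2\le2\log(1/p_j)$. For $j\ne1$, assigning cell $j$ to $c_1$ shows that
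$$\Delta(k)\le p_j|c_j-c_1|^2/2\le4p_j\log(1/p_j).$$
Thus $p_j\ge k^{-2}$, so $r_j\le2\sqrt\ell$ and $\sigma_j\le\sqrt\epsilon\,r_j\le2h$.

Under the probability measure $e^{Y_j}d\mathbb P$, the law of $\zeta_j$ given $W$ is $\mathcal N(\sigma_j,1)$. Since $\mathbf 1_{Y_j\ge\ell-h}\le e^{Y_j+h}/k$, the sum in (11) is $O(he^{h-h^2/2})$. ∎

### A.5 Proof of Theorem 1: Inserting a Center

In this section and the next, the codebook is optimal and $r=r_*$. Add a uniform random center of radius $r$. The expected increase of the maximal score is at most $\Delta(k+1)$, so
$$k\Delta(k+1)\ge\mathbb E\int_If(t,r,S)\,\mathbf 1_{M\le t}\,dt.$$
The integrand is nonnegative, so we may restrict to $\mathcal E$ and to $\lambda_t\le h$. Put $\omega_t=\lambda_t\mathbf 1_{\lambda_t\le h}$ and $\psi(x)=\int_I\omega_t\beta_t\mathbf 1_{x\le t}\,dt$. By (8) and (4),
$$k\Delta(k+1)\ge\mathcal I[\omega F]+\mathbb E[\mathbf 1_{\mathcal E}D\,\psi(M)]-\tilde O(\eta).$$
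By Lemmas 5 and 3(c), $\mathcal I[\omega F]=\Theta_d(\ell)+\tilde O(\eta)$, since $\lambda e^{-\lambda}$ is negligible when $\lambda>h$.

For the second term, let $J$ be the index of the maximal score. Recall that $D=(|Z|^2-\epsilon(d-1))/d$. Gaussian integration by parts in $Z$ gives
$$\mathbb E[D\,\psi(M)\mid W]=\frac\epsilon d\,\mathbb E[\psi'(M)\,\sigma_J\zeta_J\mid W].$$
On $\mathcal E$ we have $|\psi'|\le Ch\ell\,\mathbf 1_I$. By Lemma 6, $\mathbb E[\sigma_J|\zeta_J|;\,M\in I]=O(h^2)$. So the second term is $\tilde O(1/d)$, and
$$k\Delta(k+1)\ge\Theta_d(\ell)-\tilde O(\eta).$$
Applying this with $k-1$ in place of $k$ proves the lower bound in Theorem 1.

### A.6 Proof of Theorem 1: Deleting a Center

Let $\Gamma_j=Y_j-\max_{i\ne j}Y_i$. Then $\Gamma=\sum_j(\Gamma_j)_+$ is the gap between the two largest scores. Deleting $c_j$ shows that $\Delta(k)\le\mathbb E(\Gamma_j)_+$ for every $j$.

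**Truncating the gap.** All but at most $\sqrt k$ cells have mass $p_j\le k^{-1/2}$. For such a cell, write $p_j=\bar\Phi(x_j)$, so that $x_j\ge(1-o(1))\sqrt\ell$. The Gaussian isoperimetric inequality states that the $u$-neighborhood of a set of measure $\Phi(x)$ has measure at least $\Phi(x+u)$. By Lemma 6, $\Gamma_j$ is a $4\sqrt\ell$-Lipschitz function of $X$. Hence
$$\mathbb P(\Gamma_j>u)\le\bar\Phi\big(x_j+u/(4\sqrt\ell)\big)\le p_je^{-u/5}.$$
Summing over these cells gives
$$(k-\sqrt k)\,\Delta(k)\le\mathbb E\min(\Gamma,h)+5e^{-h/5}.\tag{12}$$

**Choosing a starting level.** Define
$$\Xi=\sum_j\mathbb P\big(Y_j>\ell-h\text{ and }(\zeta_j>3h\text{ or }r_j^2<2/\epsilon)\ \big|\ W\big).$$
If $r_j^2<2/\epsilon$, the Gaussian tail bound gives $\mathbb P(Y_j>\ell-h)\le k^{-2}$. Together with (11), this shows that $\mathbb E\,\Xi$ is negligible.

Let $\mathcal G$ be the event that $\mathcal E$ and the conclusions of Lemma 2 hold, that $\Xi\le1$, and that $\Lambda_{\ell+h-1}\le1$. It depends only on $W$, and its complement is negligible.

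Put $\tau=1/(6h)$. On $\mathcal G$, for $t\ge\ell-h$, the indices with $b_j(t)>3h$ or $\sigma_j<1$ contribute at most $\Xi$ to $\Lambda_t$. Every other index satisfies $\bar\Phi(b_j(t+\tau))\ge\frac12\bar\Phi(b_j(t))$. Therefore
$$\Lambda_{t+\tau}\ge(\Lambda_t-1)/2.\tag{13}$$
On $\mathcal G$, let $t_W\le\ell+h-1$ be the smallest $t\in I$ with $\Lambda_t\le h$. If $N_{t_W}\ge2$, then both of the top two scores exceed $t_W$. So in every case
$$\min(\Gamma,h)\le\int_{t_W}^\infty\mathbf 1_{N_t=1}\,dt+h\,\mathbf 1_{N_{t_W}\le1}.$$
For $t\ge t_W$, Lemma 1(b) gives $F_t\ge e^{-h}-2\delta\ge\delta$, so Lemma 1(a) applies. Levels above $I$ contribute at most $e^{-h}$ in expectation. Thus
$$\mathbb E\min(\Gamma,h)\le\mathcal I[\mathbf 1_{\Lambda\le h}\Lambda F]+2h^2\,\mathbb E[F_{t_W};\mathcal G]+O(\eta).\tag{14}$$

**The main term.** By Lemma 5, we may replace $F$ by $e^{-\Lambda}$ in the first term of (14). Since $(\Lambda-\lambda)(e^{-\Lambda}-e^{-\lambda})\le0$,
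$$\mathbf 1_{\Lambda\le h}\Lambda e^{-\Lambda}\le\min(\lambda,h)\,e^{-\Lambda}+\mathbf 1_{\lambda\le h}\,e^{-\lambda}(\Lambda-\lambda).$$
By Lemmas 5 and 3(c), the first term of (14) is therefore at most $\Theta_d(\ell)+\tilde O(\eta)$.

**The boundary term.** Monotonicity gives $\tau F_{t_W}\le\int_{t_W}^{t_W+\tau}F_t\,dt$. If $t_W=\ell-h$, then $\lambda_t>h$ on this interval, by (7). Otherwise $\Lambda_{t_W}=h$, and $\Lambda_t\ge h/3$ on the interval, by (13). Hence Lemma 5 gives
$$\tau\,\mathbb E[F_{t_W};\mathcal G]\le\mathcal I[\mathbf 1_{\lambda>h}F]+\mathcal I\big[|F-e^{-\Lambda}|\big]+e^{-h/3}=\tilde O(\eta).$$
Substituting both bounds into (14) and (12) yields $k\Delta(k)\le\Theta_d(\ell)+\tilde O(\eta)$. This proves Theorem 1. ∎

### A.7 Proofs of Fact 1, Theorem 2 and Corollary 3

*Proof of Fact 1.* Pass to a subsequence along which each center either has a convergent offset from one mean $\mu_i$ or moves infinitely far from all the means. Let $K_i$ count the centers that stay near $\mu_i$.

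The optimal distortion is at most the minimum of $\sum_i\pi_i(d-2g(k_i))$ over allocations $(k_i)$. In particular it is bounded, so every $K_i\ge1$. By Fatou's lemma, its lower limit is at least the weighted sum of the distortions of the limiting offsets. Since $g$ is strictly increasing, no center escapes, $(K_i)$ is an optimal allocation, and the offsets in each class form an optimal codebook of distinct points.

Each cell thus has positive limiting mass from its own class and vanishing mass from the others. The formula for the frequencies follows. ∎

*Proof of Theorem 2.* For $2\le k\le K$, the product $k\Delta(k)$ lies between two positive constants. For large $k$ this follows from Theorem 1. For bounded $k$, it holds because $g$ is strictly increasing and $g(k)$ does not depend on $d$ once $d\ge k$.

Moving one center from class $j$ to another class $i$ cannot improve an optimal allocation. So
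$$\pi_i\Delta(K_i+1)\le\pi_j\Delta(K_j)\qquad\text{whenever }K_j\ge2.\tag{15}$$
With $x_i=K_i/(K\pi_i)$, this gives $x_j\le Cx_i$ whenever $K_j\ge2$. Since $\sum\pi_ix_i=1$, some $x_i$ is at most one, and therefore
$$K_j\le\max(1,CK\pi_j)\qquad\text{for all }j.\tag{16}$$
This bound does not use the assumption $K\min_i\pi_i\to\infty$. Some $x_j$ is also at least one, and under that assumption its class has $K_j\ge2$. Hence all $x_i\ge1/C$, and $L_i:=\log K_i=\ell_i+O(1)$.

For the pair in the theorem, apply (15) in both directions and use Theorem 1:
$$\log\frac{\rho'}\rho=\log\Theta_d(L_i)-\log\Theta_d(L_j)+O\Big(\frac{(\log\ell_i)^A}d+\frac{(\log\ell_j)^A}{\ell_j^3}\Big).$$
The right side is $o(1)$, so $L_i-L_j=\log\rho'=(1+o(1))\log\rho$. On $[L_j,L_i]$,
$$(\log\Theta_d)'(\ell)=\frac{1+o(1)}{2\ell^2}-\frac{2+o(1)}d.$$
Integration gives the main terms of (1). The error $(\log\ell_j)^A\ell_j^{-3}$ is absorbed into the first of them, because $\log\rho/(\ell_i\ell_j)=1/\ell_j-1/\ell_i$ is at least a constant times $\ell_j^{-2}$. Parts 1 and 2 follow by comparing the terms of (1). ∎

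*Proof of Corollary 3.* Put $k_t=K\pi_2^{(t)}$, which is an integer for $t\ge1$. Let $\bar k=K/(2+\kappa)$ in part 1 and $\bar k=K^{(x+\theta)/2}$ in part 2.

Consider part 1, or part 2 with $x<\theta$, so that $k_0\le\bar k$. Theorem 2 holds along every admissible sequence. Hence there is a constant $k_*$ such that, for large $K$, we have $k_{t+1}<k_t$ whenever $k_*\le k_t\le\bar k$. If $k_t<k_*$, then (16) gives $k_{t+1}\le\max(1,Ck_*)$. So $k_t$ falls below a constant and stays there.

Now let $x>\theta$, so that $k_0\ge\bar k$. While both classes have frequency at least $\bar k/K$, the coefficient of $\log\rho$ in (1) is at most $-c/d$ for a constant $c>0$. Also, each round changes the logarithm of the ratio by $O(1)$, because $L_i=\ell_i+O(1)$. The imbalance therefore decreases strictly as long as its logarithm exceeds a large constant times $(\log\log K)^A$. It takes only finitely many values, so it reaches that range. Afterwards its logarithm can exceed that range only by $O(1)$. ∎

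## Appendix B: Further Discussion of Related Work

**Rebalancing by Clustering.** The closest work is Vo et al. (2024), who iterate the exponent $d/(d+2)$ to argue for convergence to a uniform distribution. Their pipeline is hierarchical and resamples points near the centroids, so it differs from (2). Our results concern the asymptotic law on which that argument rests, and make no claim about their experiments.

**Gaussian Quantization.** Zador's theorem fixes $d$. The Gaussian expansion of Kostina and Verdú (2012) takes $\log k$ proportional to $d$ and has a remainder of order $\log d$. Pronzato and Zhigljavsky (2026) compute the distortion of random spherical codebooks and study it by extreme-value theory. Lemma 3(a) uses this construction. Gou and Long (2026) identify the optimal codebook for $k=3$. We know of no earlier expansion of the increments $\Delta(k)$ of the optimum when $\log k=o(d)$. Estimates of $g$ alone do not give Theorem 1, since even the error $\tilde O(\eta)$ in (10) is far larger than $\Delta(k)$.

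**Gaussian Inequalities.** For symmetric slabs, the analogue of Lemma 1 follows from the inequality of Šidák (1967). Nonsymmetric correlation inequalities are due to Szarek and Werner (1999) and Nakamura and Tsuji (2025). Mulgund (2026) proves one-sided orthant bounds closely related to Lemma 1(b), and the parametrization by $s+\phi(s)/\Phi(s)$ appears in his proof. Hoehner and Kur (2025) use Šidák's inequality to compare antipodal coverings with random ones when $\log k=o(\sqrt d)$. Our threshold lies at $\log k\asymp\sqrt d$, where fluctuations of $|X|$ matter. Section A.2 handles them through the classical self-decomposability of the gamma distribution.
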